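\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}\newcommand{\bH}{\bm{H}}\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}}
\newcommand{\Reg}{\mathrm{Regret}}\newcommand{\hloss}{\mathrm{hloss}}

\begin{document}
\title{A short regret analysis of the generalised log-determinant regularizer
and its application}
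\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short regret analysis of the generalised log-determinant regularizer}
\institute{}
\maketitle

\begin{abstract}
We study online semi-definite programming (OSDP) over matrices with bounded
entries and bounded $\bG$-trace norm. Liu, Moridomi, Hatano and Takimoto bounded
the regret of follow-the-regularized-leader with a generalised log-determinant
regularizer for this problem. We give a short proof of their theorem. Its main
step is to expand a single nonnegative trace, and it needs no Gaussian entropy,
strong convexity, Hessian or local norm. The bound holds for every learning rate
and for all symmetric losses, and the constant $1152\sqrt e$ of the original
proof becomes $1$. We then deduce their mistake bound for online matrix
completion (OMC) with side information, with explicit constants.
\end{abstract}

\section{Introduction}
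Online semi-definite programming (OSDP) \cite{HKS} is a repeated game on a convex
set $\cK$ of positive semi-definite matrices. In round $t\in[T]$ the algorithm
picks $\bW_t\in\cK$, sees a loss matrix $\bL_t$, and pays the Frobenius inner
product $\bL_t\bullet\bW_t$. Its regret against $\bW^*\in\cK$ is
\begin{equation}
\Reg_T(\bW^*)=\sum_{t=1}^T\bL_t\bullet(\bW_t-\bW^*).
\end{equation}

Liu, Moridomi, Hatano and Takimoto \cite{LMHT} treat decision sets with bounded
entries and with $\Tr(\bG\bW\bG)\le\tau$, for a fixed positive definite $\bG$.
Their main theorem gives follow-the-regularized-leader (FTRL), with the
regularizer $-\ln\det(\bG\bW\bG+\epsilon\bE)$, a regret bound of order
$\sqrt{\tau T}$ in which the dimension does not appear. This saves a logarithmic
factor in online matrix completion (OMC) with side information.

The difficulty in the theorem is to show that one new loss matrix moves the
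prediction only a little. Our proof starts from an exact formula for this move.
Let $\bA$ and $\bB$ be two consecutive predictions, each shifted by
$\epsilon\bG^{-2}$, and let $\eta$ be the learning rate. If no constraint is
active, the update is $\bB^{-1}=\bA^{-1}+\eta\bL_t$. Multiplying by $\bA$ on the
left and $\bB$ on the right gives
\[
\bA-\bB=\eta\,\bA\bL_t\bB .
\]
The inverses have disappeared, so the bounds on the entries apply directly. With
constraints the update has an error term $\bH$, and the inequality
$\Tr(\bH\bA\bH\bB)\ge0$ shows that this term can only help.

The contributions of this paper are the following.
\begin{itemize}
\item[1.] We prove the regret bound \cite[Theorem 1]{LMHT}, for the same
algorithm and all values of the parameters, from one short lemma. No general
regret theorem is invoked.
\item[2.] We derive the mistake bound \cite[Theorem 2]{LMHT} directly from it,
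with explicit constants and no intermediate prediction problem.
\end{itemize}

Section 2 compares the proof with earlier ones, and Section 3 defines the two
problems. Section 4 contains the whole proof of the regret bound. Section 5
treats matrix completion.

\section{Related work}

\textbf{The entropy argument} for the log-determinant is due to Christiano
\cite{Chr}. Moridomi et al.\ \cite{MHT} developed it to prove the case $\bG=\bE$
of the theorem, and Liu et al.\ \cite{LMHT} extended it to every $\bG$. It
separates two Gaussians in total variation by means of their characteristic
functions. Strong concavity of entropy and the maximum entropy property of
Gaussians then give strong convexity of the regularizer, to which a general FTRL
bound is applied. From \cite{LMHT} we keep the shift by $\epsilon\bG^{-2}$ and
the easy bound on the range of the regularizer.

\medskip\noindent
\textbf{The Hessian argument} of Awasthi et al.\ \cite{ACLR} is the simplest
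earlier approach that we know, and the closest to ours. It is written for online
local learning, but it can be adapted to the present setting. They compute the
Hessian of the regularizer, invert it, and estimate the resulting form,
essentially $\Tr(\bL\bA\bL\bA)$, entry by entry. They then cite the local-norm
regret theorem of \cite{Haz}, which rests on a second-order Taylor expansion and
duality of local norms. Our entrywise estimate is of the same kind as theirs.
The difference is that Lemma~\ref{lem:step} reaches such a trace from first
derivatives alone. It replaces the Hessian, its inversion and the local-norm
analysis together.

\medskip\noindent
\textbf{Exact formulas for one step} are used by Kot{\l}owski and Neu \cite{KN}
for mirror descent with the log-determinant. They expand a matrix inverse to
evaluate the \emph{unprojected} step in terms of eigenvalues, taking the learning
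rate small enough for that step to exist. We work with the constrained iterates
themselves and need no such restriction.

\medskip\noindent
\textbf{Standard ingredients} of our proof are the be-the-leader telescoping of
Kalai and Vempala \cite{KV}, and the device of combining the optimality
conditions of two minimisers (see, e.g., \cite[Theorem 1]{Nes}). Both are
written out below.

\medskip\noindent
\textbf{Online matrix completion} with mistake bounds was studied in \cite{HPP},
and with side information in \cite{HPT}, where the bound carries a factor
$\ln(m+n)$. The embedding in Section 5 comes from these papers. The algorithm and
the way its learning rate is chosen are those of \cite{LMHT}.

\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$, and $\mathbb S^N$, $\mathbb S^N_+$,
$\mathbb S^N_{++}$ for the real symmetric, positive semi-definite and positive
definite $N\times N$ matrices. The identity matrix is $\bE$, the $i$-th basis
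vector is $\bm e_i$, and the $i$-th row of $\bX$ is $\bX_i$. For symmetric
matrices, $\bX\bullet\bY=\Tr(\bX\bY)$. We use two textbook facts:
$\Tr(\bX\bY)\ge0$ for $\bX,\bY\in\mathbb S^N_+$, and
$\nabla\ln\det\bX=\bX^{-1}$ on $\mathbb S^N_{++}$.

\subsection{OSDP with bounded $\bG$-trace norm}
Fix $\bG\in\mathbb S^N_{++}$ and $\beta,\tau,g>0$. The decision set and the loss
space are
\begin{equation}\label{eq:KL}
\begin{split}
\cK&=\bigl\{\bW\in\mathbb S^N_+:\ \max\nolimits_{i,j}|\bW_{ij}|\le\beta,\
\Tr(\bG\bW\bG)\le\tau\bigr\},\\
\cL&=\bigl\{\bL\in\mathbb S^N:\ \textstyle\sum_{i,j}|\bL_{ij}|\le g\bigr\}.
\end{split}
\end{equation}
The set $\cK$ is convex and compact. Bounding only the diagonal entries by
$\beta$ gives the same set, because $\bW_{ij}^2\le\bW_{ii}\bW_{jj}$.

\subsection{OMC with side information}
In round $t$ the algorithm is shown $(i_t,j_t)\in[m]\times[n]$, guesses a sign
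$\hat y_t$, and learns the label $y_t\in\{-1,1\}$. Let $\cS$ be the sequence of
examples and $M$ the number of rounds with $\hat y_t\ne y_t$.

The side information consists of $\bM\in\mathbb S^m_{++}$ and
$\bN\in\mathbb S^n_{++}$. Put $\cR_{\bM}=\max_i(\bM^{-1})_{ii}$, and define
$\cR_{\bN}$ likewise. Given $\Dhat>0$, call a pair $\bP\in\mathbb R^{m\times d}$,
$\bQ\in\mathbb R^{n\times d}$ (with any $d$) \emph{admissible} if all its rows
are unit vectors and
\begin{equation}\label{eq:adm}
\cR_{\bM}\Tr(\bP^\top\bM\bP)+\cR_{\bN}\Tr(\bQ^\top\bN\bQ)\le\Dhat .
\end{equation}
For a margin $\gamma>0$, let $h_\gamma(x)=\max\{0,1-x/\gamma\}$ and
\[
\hloss(\cS,\gamma)=\inf_{(\bP,\bQ)\text{ admissible}}\
\sum_{t=1}^Th_\gamma\bigl(y_t\bP_{i_t}\bQ_{j_t}^\top\bigr).
\]

\section{FTRL for OSDP with bounded $\bG$-trace norm and its regret}
For $\epsilon>0$, the generalised log-determinant regularizer is
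\begin{equation}\label{eq:R}
R(\bW)=-\ln\det(\bG\bW\bG+\epsilon\bE)
=-\ln\det(\bW+\epsilon\bG^{-2})-2\ln\det\bG .
\end{equation}
With learning rate $\eta>0$, FTRL plays
\begin{equation}\label{eq:FTRL}
\bW_t\in\argmin_{\bW\in\cK}F_t(\bW),\qquad
F_t(\bW)=R(\bW)+\eta\sum_{s<t}\bL_s\bullet\bW .
\end{equation}

\begin{theorem}\label{thm:regret}
Let $\rho=\max_{i,j}|(\bG^{-2})_{ij}|$. For all $\epsilon,\eta>0$, all
$\bL_1,\dots,\bL_T\in\cL$ and all $\bW^*\in\cK$, the algorithm \eqref{eq:FTRL}
satisfies
\begin{equation}\label{eq:regret}
\Reg_T(\bW^*)\le g^2(\beta+\rho\epsilon)^2T\eta+\frac{\tau}{\epsilon\eta}.
\end{equation}
For $\eta=\sqrt{\tau/(g^2(\beta+\rho\epsilon)^2\epsilon T)}$, the right side
equals $2g(\beta+\rho\epsilon)\sqrt{\tau T/\epsilon}$.
\end{theorem}

Taking also $\epsilon=\beta/\rho$ gives $4g\sqrt{\beta\rho\tau T}$, which for
$\bG=\bE$ is the $O(g\sqrt{\beta\tau T})$ bound of \cite{MHT}. The proof needs
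one lemma.

\begin{lemma}\label{lem:step}
Fix $t$, and put $\bL=\bL_t$, $\bA=\bW_t+\epsilon\bG^{-2}$ and
$\bB=\bW_{t+1}+\epsilon\bG^{-2}$. Then
\[
\bL\bullet(\bW_t-\bW_{t+1})\le\eta\Tr(\bL\bA\bL\bB).
\]
\end{lemma}

\begin{proof}
Let $\bD=\bW_t-\bW_{t+1}=\bA-\bB$. Since $\bW_{t+1}$ and $\bW_t$ minimise
$F_{t+1}$ and $F_t$ over a convex set,
$\nabla F_{t+1}(\bW_{t+1})\bullet\bD\ge0\ge\nabla F_t(\bW_t)\bullet\bD$.
By \eqref{eq:R}, the difference of these two gradients is the symmetric matrix
$\bH=\eta\bL+\bA^{-1}-\bB^{-1}$. Thus
\[
\bH\bullet\bD\ge0\qquad\text{and}\qquad\bA\bH\bB=\eta\bA\bL\bB-\bD .
\]
As $\bH\bA\bH$ and $\bB$ are positive semi-definite,
\begin{align*}
0\le\Tr(\bH\bA\bH\bB)&=\eta\Tr(\bH\bA\bL\bB)-\bH\bullet\bD\\
&\le\eta\Tr(\bL\bA\bH\bB)
=\eta\bigl(\eta\Tr(\bL\bA\bL\bB)-\bL\bullet\bD\bigr).
\end{align*}
The second line uses $\Tr(\bH\bA\bL\bB)=\Tr(\bB\bL\bA\bH)=\Tr(\bL\bA\bH\bB)$, by
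transposition and a cyclic shift.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:regret}]
The entries of $\bA$ and $\bB$ are at most $\beta+\rho\epsilon$ in absolute
value, so Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:step}
\bL_t\bullet(\bW_t-\bW_{t+1})
\le\eta\sum_{i,j,k,l}\bL_{ij}\bA_{jk}\bL_{kl}\bB_{li}
\le\eta g^2(\beta+\rho\epsilon)^2 .
\end{equation}
Since $\bW_t$ minimises $F_t$, we have
$\eta\bL_t\bullet\bW_{t+1}\le F_{t+1}(\bW_{t+1})-F_t(\bW_t)$. Summing over $t$
and using $F_{T+1}(\bW_{T+1})\le F_{T+1}(\bW^*)$, we get
\begin{equation}\label{eq:btl}
\eta\sum_{t=1}^T\bL_t\bullet(\bW_{t+1}-\bW^*)\le R(\bW^*)-R(\bW_1)
\le\ln\det\Bigl(\bE+\frac{\bG\bW_1\bG}{\epsilon}\Bigr)\le\frac\tau\epsilon .
\end{equation}
The last two steps use $\det(\bG\bW^*\bG+\epsilon\bE)\ge\epsilon^N$, and
$\ln(1+x)\le x$ for each eigenvalue $x$ of $\bG\bW_1\bG/\epsilon$. Dividing
\eqref{eq:btl} by $\eta$ and adding \eqref{eq:step} for $t=1,\dots,T$ proves
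\eqref{eq:regret}.
\qed
\end{proof}

\begin{remark}\label{rem:closed}
Theorem~\ref{thm:regret} contains \cite[Theorem 1]{LMHT}, which is stated for
positive semi-definite losses and the decision set $\cK\cap\mathbb S^N_{++}$.
That set is not closed, so the FTRL minimum over it need not be attained. It is
dense in $\cK$, however, and $F_t$ is continuous on $\cK$. Hence any minimiser
over it satisfies \eqref{eq:FTRL}.
\end{remark}

\begin{remark}
Lemma~\ref{lem:step} holds for any convex decision set in $\mathbb S^N_+$, so it
also yields the upper bound of \cite{ACLR} for $n$ items and $q$ labels. There
$N=nq$, and the decisions are the positive semi-definite matrices with
nonnegative entries whose $q\times q$ blocks each sum to $1$. A symmetrised loss
matrix has blocks whose largest absolute entries add up to at most $1$. Take
$\bG=\bE$, $\epsilon=1/q$ and $\tau=n$. Each block of $\bA$ and $\bB$ sums to at
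most $2$, so grouping the sum in \eqref{eq:step} by blocks gives
$\Tr(\bL\bA\bL\bB)\le4$. With \eqref{eq:btl}, the regret is at most
$4\eta T+nq/\eta$, which is $4\sqrt{nqT}$ for the best $\eta$.
\end{remark}

\section{Application to matrix completion with side information}

\subsection{Reduction from OMC to OSDP}
In \eqref{eq:KL} and \eqref{eq:R} take $N=m+n$, $\beta=\epsilon=1$,
$\tau=\Dhat$, $g=1/\gamma$ and
\[
\bG=\begin{bmatrix}\sqrt{\cR_{\bM}\bM}&0\\0&\sqrt{\cR_{\bN}\bN}\end{bmatrix}.
\]
The matrix $\bG^{-2}$ is positive definite and its largest diagonal entry is
$1$, so $\rho=1$. An admissible pair $(\bP,\bQ)$ gives the competitor
\begin{equation}\label{eq:comp}
\bW^*=\begin{bmatrix}\bP\\\bQ\end{bmatrix}
\begin{bmatrix}\bP\\\bQ\end{bmatrix}^{\!\top}.
\end{equation}
It lies in $\cK$, because its diagonal entries are $1$ and $\Tr(\bG\bW^*\bG)$ is
the left side of \eqref{eq:adm}.

\subsection{Algorithm and mistake bound}
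The following is Algorithm 1 of \cite{LMHT}, run on the closed set $\cK$ (see
Remark~\ref{rem:closed}). Start from an arbitrary $\bW_1\in\cK$. In round $t$:
\begin{enumerate}
\item Form $\bZ_t=\frac12(\bm e_{i_t}\bm e_{m+j_t}^\top+\bm e_{m+j_t}\bm e_{i_t}^\top)$
and guess the sign of $\bZ_t\bullet\bW_t$, breaking ties arbitrarily.
\item After a correct guess, set $\bL_t=0$ and $\bW_{t+1}=\bW_t$.
\item After a mistake, set $\bL_t=-y_t\bZ_t/\gamma\in\cL$ and compute
$\bW_{t+1}$ by \eqref{eq:FTRL}.
\end{enumerate}
The nonzero losses here are indefinite, which Theorem~\ref{thm:regret} allows.

\begin{theorem}\label{thm:mistake}
With $\eta=\gamma^2/8$, the number of mistakes satisfies
\[
M\le\frac{16\,\Dhat}{\gamma^2}+2\,\hloss(\cS,\gamma).
\]
\end{theorem}

\begin{proof}
Rounds without a mistake leave the state unchanged, and deleting them does not
increase the hinge loss. So assume that every round is a mistake. Then $T=M$ and
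$\bL_t\bullet\bW_t\ge0$ for all $t$.

Only $\bW_1$ may fail to satisfy \eqref{eq:FTRL}. For the analysis, keep the
losses and replace $\bW_1$ by a block diagonal minimiser of $R$ over $\cK$, so
that $\bL_1\bullet\bW_1=0$. Such a minimiser exists by Fischer's inequality
\cite[Section 7.8]{HJ}: the determinant of a positive definite $2\times2$ block
matrix is at most the product of the determinants of its diagonal blocks.
Indeed, since $\bG$ is block diagonal, setting the off-diagonal blocks of
$\bW\in\cK$ to zero keeps it in $\cK$ and does not increase $R$.

Now take an admissible pair with total hinge loss $h$, and let $\bW^*$ be as in
\eqref{eq:comp}. Then
$1+\bL_t\bullet\bW^*\le h_\gamma(y_t\bP_{i_t}\bQ_{j_t}^\top)$ for each $t$.
Summing and applying Theorem~\ref{thm:regret},
\[
M-h\le-\sum_{t=1}^M\bL_t\bullet\bW^*\le\Reg_M(\bW^*)
\le\frac{4\eta M}{\gamma^2}+\frac{\Dhat}{\eta}
=\frac M2+\frac{8\Dhat}{\gamma^2}.
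\]
Rearrange and take the infimum over admissible pairs.
\qed
\end{proof}

\section{Conclusion}
For the generalised log-determinant regularizer, the stability of FTRL follows
from the optimality conditions of two consecutive iterates and the inequality
$\Tr(\bH\bA\bH\bB)\ge0$. This gives the regret bound of Liu et al., in the tuned
form $4g\sqrt{\beta\rho\tau T}$, and their mistake bound for OMC with side
information, in the form $16\Dhat/\gamma^2+2\,\hloss(\cS,\gamma)$.

\end{document}
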